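\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,float,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\MMM}{\mathcal M}
\newcommand{\BBB}{\mathcal B}
\newcommand{\SSS}{\mathcal S}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\E}{\mathbb E}

\title{On the Price of Adaptive Attackers in Joint Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Challenge differential privacy \citep{KMMNS23} strengthens joint differential privacy (JDP) by letting the attacker choose the inputs of the other users adaptively. We determine when this restricts what an interactive algorithm can do.

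We show that every $(\eps,\delta_0)$-JDP algorithm can be made $(2\eps,\delta)$-challenge private, with essentially the same behavior on every fixed input sequence, once $\delta_0$ is small enough. For $N$ possible inputs per user, and in the usual range of parameters, the threshold is
\[
\log(1/\delta_0)=\Theta\left(\tfrac1\eps\cdot\log(1/\delta)\cdot\log N\right).
\]
The matching lower bound gives a task that is solvable under JDP and not under challenge privacy, even though accuracy is required only on inputs fixed in advance. In particular, no $\delta_0>0$ suffices for all input domains. We also separate the two definitions for binary predictions, and we show that under a standard cryptographic assumption no conversion can preserve computational efficiency.
\end{abstract}

\section{Introduction}

This work compares two variants of differential privacy (DP) \citep{DMNS06} for services that answer their users one at a time. Think of a chatbot that is trained on its own past conversations. What it tells Alice has to depend on what Alice asks, so we can only hope to limit what everybody else learns about her. There are two ways to model ``everybody else''.
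\begin{enumerate}
\item[(1)] The other users fix their inputs before the execution and pool their answers afterwards. This gives \emph{joint differential privacy (JDP)} \citep{KPRU14}, which is used for contextual bandits \citep{SS18}, reinforcement learning \citep{VBKW20}, and online prediction \citep{CLNSS24,Sanyal26}.
\item[(2)] The other users are run by one attacker, who picks each input after seeing the earlier answers. This gives \emph{challenge differential privacy}, which \citet{KMMNS23} introduced because a real attacker has no reason to commit in advance.
\end{enumerate}

It is easy to satisfy (1) and violate (2): announce a random password, and reveal all the data to any user who repeats it \citep{DMRST22,BGW26}. But this algorithm is also easy to repair. If we disable the password, it behaves essentially as before on every fixed input sequence. So the example leaves open whether challenge-DP rules out any \emph{task} that JDP allows. If every JDP algorithm could be repaired, then designers could ignore adaptive attackers, and lower bound proofs could use such attackers for free.

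We show that some JDP algorithms cannot be repaired, and we find, up to a constant factor in the exponent, how small the parameter $\delta$ of JDP must be to guarantee a repair.

\subsection{From JDP to Challenge-DP}

An algorithm talks to $T$ users in turn. Each user has one of $N$ \emph{types}. In online classification a type is a labeled example, so $\log N$ is the length of an example. In general, a type is a strategy for conducting a conversation. To treat all tasks at once, we use the following notion.

\begin{definition}
Algorithms $\MMM$ and $\MMM'$ are \emph{$\beta$-close} if, for every fixed sequence of $T$ types, the joint distributions of the $T$ conversations under $\MMM$ and under $\MMM'$ are within statistical distance $\beta$.
\end{definition}

Any guarantee that $\MMM$ has on fixed inputs, such as a mistake bound, a regret bound, or the feasibility of an allocation, then holds for $\MMM'$ with additional failure probability $\beta$. Our questions are:
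\begin{center}
\emph{Is every JDP algorithm close to a challenge-DP algorithm?\\
If not, how strong must its JDP guarantee be?}
\end{center}
Our main result answers both.

\begin{theorem}\label{thm:main}
There are constants $C,c>0$ such that the following holds for all $T,N\geq2$, $\eps\in(0,1]$, and $\delta\in(0,1/2]$.
\begin{enumerate}
\item \textbf{Conversion.} Let $\eps_0\in[0,1]$ and suppose that
\begin{equation}\label{eq:condition}
\ln\frac1{\delta_0}\;\geq\;\frac{70}{\eps}\cdot\ln\frac{12T}{\delta}\cdot\ln\frac{12TN}{\delta}.
\end{equation}
Then every $(\eps_0,\delta_0)$-JDP algorithm is $\delta$-close to an $(\eps_0+\eps,\delta)$-challenge-DP algorithm.
\item \textbf{Separation.} Suppose that $C\eps^{-2}\ln^2(1/\delta)\leq T\leq1/\delta$ and $N\geq\delta^{-4}$. Then there is a $(0,\delta_0)$-JDP algorithm with
\[
\ln\frac1{\delta_0}\;\geq\;\frac{c}{\eps}\cdot\ln\frac1\delta\cdot\ln N
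\]
that is not $0.9$-close to any $(\eps,\delta)$-challenge-DP algorithm.
\end{enumerate}
\end{theorem}

In the range of Part~2 the two bounds agree up to a constant factor.

Part~1 assumes nothing about the task or about the length of the answers, and it covers multi-round conversations. For example, suppose that users hold $\ell$-bit inputs, and that a task can be solved under JDP at a cost (in mistakes or regret, say) polynomial in $1/\eps$ and $\log(1/\delta)$. Then it can be solved under challenge-DP at a cost polynomial in $1/\eps$, $\log(T/\delta)$, and $\ell$. In the other direction, a lower bound for challenge-DP algorithms on fixed inputs is also a lower bound for JDP algorithms satisfying~\eqref{eq:condition}.

Part~2 holds already when each user sends one message and gets one answer. Its proof also shows that $\delta_0$ can be made arbitrarily small while $T$ stays constant. So over infinite domains, no positive $\delta_0$ guarantees a repair.

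We add two further separations. The first is in the binary prediction model of \citet{KMMNS23}: there is a polynomial time $(0,2^{-\Omega(T)})$-JDP predictor, for inputs of length $O(T\log T)$, that is at constant distance from every $(0.1,10^{-4})$-challenge-DP predictor (Theorem~\ref{thm:binary}). The second is computational: under the learning with errors assumption, there is a polynomial time JDP algorithm to which Part~1 applies, but which has no polynomial time repair (Theorem~\ref{thm:crypto}).

\begin{remark}
As in Definition~1.1 of \citet{KMMNS23}, utility is measured on fixed input sequences, and only the privacy attacker is adaptive. Our conversion promises nothing about utility on adaptively chosen inputs. Our separations use tasks that constrain several answers jointly, and we do not claim a separation in terms of mistake bounds.
\end{remark}

\subsubsection{Construction overview}

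Our conversion, called \texttt{Guard}, runs the given algorithm unchanged and decides before each round whether to halt. Call a history \emph{exposed} if, for some user, the conversations of the other users are much more likely under one of her possible types than under another. On fixed inputs this is rare, but an adaptive attacker can steer towards it. We want to halt before it happens, and the halting time itself must be private.

The usual approach is to privately test the distance to a bad event. Hidden answers get in the way. Whether Bob is exposed depends on the answer given to Alice, and that answer is as sensitive as her input. If we let the distance range over all answers that she might have received, we reach histories of negligible probability, about which JDP says nothing. We therefore replace the distance by a random walk on histories, one step of which is as follows.
\begin{enumerate}[itemsep=-2pt]
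\item Pick a random past user and a random type for her.
\item Erase her conversation.
\item Draw a new conversation for her under the new type, conditioned on all the other conversations.
\end{enumerate}
Our potential $\Phi$ is the geometrically discounted risk of exposure along this walk. It has two properties. First, under JDP each step approximately maps an execution on one fixed input to an execution on another, so $\Phi$ is tiny on fixed inputs. Second, the walks whose first step erases Alice contribute a quantity that her attacker can compute alone, and this quantity determines $\ln\Phi$ up to $\pm O(\log(TN/\delta))$ with high probability. Hence $\ln\Phi$ can be monitored with \texttt{AboveThreshold}.

The separations rest on the fact that consistent marginals need not have a joint distribution. The algorithm must announce a string $r$ and then correlate the answers of certain groups of users in a way that depends on $r$. For fixed inputs and a random $r$, the requirements are almost always compatible. After seeing $r$, the attacker picks inputs for which they are contradictory, although the inputs of any single group look independent of $r$. The algorithm may well notice the attack. But to abandon the requirement of a group is to tell that group something about the users outside it.

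\subsubsection{Comparison with \citet{BGW26}}

The nearest result is due to Bun, Gaboardi, and Wagaman, who answered a question of \citet{JRSS23} about continual observation, where all outputs are public. They gave a problem that a private algorithm can solve on fixed streams, and that no private algorithm can solve on adaptively chosen streams. Their algorithm satisfies pure DP, so it stays private against adaptive attackers. What fails is its accuracy. In our separations the accuracy requirement is the same on both sides, and only the privacy attacker changes.

Hidden answers are essential to our examples. When all outputs are public, a $(0,\delta_0)$-DP algorithm is $T\delta_0$-close to one that ignores its input, so it can be repaired trivially.

\subsection{Additional Related Work}

For public outputs, \citet{DMRST22} showed that non-adaptive privacy implies adaptive privacy for pure DP and for Gaussian matrix mechanisms, but not for all approximately private mechanisms. \citet{CSZZ26} give further sufficient conditions. \citet{BSU17} separated adaptive from non-adaptive queries to a fixed dataset.

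\texttt{Guard} is in the tradition of propose-test-release \citep{DL09}, and its discounting resembles smooth sensitivity \citep{NRS07}. The use of a very small $\delta$ to control a whole neighborhood of the input appears in \citet{GKKMMZ23}. Wrappers for untrusted functions \citep{LRSS25} and extensions of private algorithms \citep{BCSZ18} pursue related goals for non-interactive algorithms with public outputs.

The condition $(0,0)$-JDP is the no-signaling condition of physics \citep{PR94}, and marginals with no joint distribution are classical \citep{Vorobev62}. Our tight separation uses the secret sharing scheme of \citet{Shamir79}, and the computational one uses lossy encryption \citep{BHY09}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
We write $Y\approx_{(\eps,\delta)}Z$ if $\Pr[Y\in F]\leq e^\eps\Pr[Z\in F]+\delta$ for every event $F$, and likewise with $Y$ and $Z$ exchanged. For a sequence $\tau$, we write $\tau_{<t}$ for its first $t-1$ entries, $\tau_{-i}$ for $\tau$ with entry $i$ erased, and $\tau[i\leftarrow\sigma]$ for $\tau$ with entry $i$ replaced by $\sigma$. The Laplace distribution $\Lap(b)$ has density $\frac1{2b}e^{-|z|/b}$.

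\paragraph{Interactive algorithms.}
Let $X$ be a set of $N$ deterministic interactive strategies, called types. (A randomized user is a random choice of a type.) In round $t\in[T]$, a stateful randomized algorithm $\MMM$ converses with a user of type $x_t\in X$. The conversation ends with probability 1, and its transcript $\tau_t$ is a finite string. Let $\Sigma_a$ be the set of transcripts in which the user's messages agree with type $a$, and let $\Sigma=\bigcup_a\Sigma_a$. A \emph{history} is a sequence $\tau\in\Sigma^t$ with $0\leq t\leq T$.

Let $m(\tau)$ be the probability that $\MMM$ sends its messages in $\tau$ when it is fed the users' messages in $\tau$. If the types are selected by any deterministic rule, adaptive or not, then
\begin{equation}\label{eq:factor}
\Pr[\text{the first $t$ rounds produce }\tau]=m(\tau)\cdot\prod_{j\leq t}\mathbf 1\{\tau_j\in\Sigma_{x_j}\},
\end{equation}
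where $x_j$ is the type that the rule selects after $\tau_{<j}$. For a fixed $x\in X^t$ we denote this distribution by $P_x$, and expectation under it by $\E_x$.

\begin{definition}[\citet{KPRU14}]
Algorithm $\MMM$ is \emph{$(\eps,\delta)$-JDP} if for every $i$ and all $x,x'\in X^T$ that differ only in entry $i$, we have $\tau_{-i}\approx_{(\eps,\delta)}\tau'_{-i}$, where $\tau\sim P_x$ and $\tau'\sim P_{x'}$.
\end{definition}

\paragraph{Challenge differential privacy.}
Adaptive attackers are modeled by the following game.

\begin{algorithm}[H]
\caption{$\texttt{Game}_{\MMM,\BBB,g}$ \citep{KMMNS23}}
\textbf{Input:} A bit $b$, hidden from $\MMM$ and from the adversary $\BBB$.
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item For $t=1,\dots,T$, the adversary chooses one of two moves.
\begin{enumerate}[topsep=0pt,itemsep=0pt]
\item It names a type. Algorithm $\MMM$ converses with this type, and $\BBB$ gets the transcript.
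\item It poses a \emph{challenge} by naming two types $a_0,a_1$. Algorithm $\MMM$ converses with $a_b$, and $\BBB$ gets nothing. This move may be used at most $g$ times.
\end{enumerate}
\item Output the view of $\BBB$, which consists of its coins and the transcripts it got.
\end{enumerate}
\end{algorithm}

\begin{definition}[\citet{KMMNS23}]
Algorithm $\MMM$ is \emph{$(\eps,\delta)$-challenge-DP} if $\texttt{Game}_{\MMM,\BBB,1}(0)\approx_{(\eps,\delta)}\texttt{Game}_{\MMM,\BBB,1}(1)$ for every $\BBB$.
\end{definition}

When $X$ is the set of labeled examples, this is their Definition~3.1. When $X$ is the set of all strategies for conversations of a given length, it is their Definition~A.1 for such conversations. We use their group privacy theorem only for users who send one input and get one answer.

\begin{theorem}[{\citet[Theorem~3.4]{KMMNS23}}]\label{thm:group}
If $\MMM$ is $(\eps,\delta)$-challenge-DP, then for every $g$ and $\BBB$ we have $\texttt{Game}_{\MMM,\BBB,g}(0)\approx_{(g\eps,\;ge^{g\eps}\delta)}\texttt{Game}_{\MMM,\BBB,g}(1)$.
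\end{theorem}

\paragraph{Algorithm \texttt{AboveThreshold}.}
Fix $\Delta,\eta>0$ and a threshold $H$. Let $\nu_0\sim\Lap(2\Delta/\eta)$ and $\nu_1,\dots,\nu_T\sim\Lap(4\Delta/\eta)$ be independent. For a sequence of real scores $g=(g_1,\dots,g_T)$, let $A_t(g)$ be the probability that $t$ is the first index with $g_t+\nu_t\geq H+\nu_0$, where $t=T+1$ means that there is no such index. Note that $A_t(g)$ does not depend on the scores after index $t$.

\begin{theorem}[{\citet{DNRRV09}; see \citet[Theorem~3.23]{DR14}}]\label{thm:AT}
If $|g_s-g'_s|\leq\Delta$ for all $s\leq\min\{t,T\}$, then $A_t(g)\leq e^\eta A_t(g')$.
\end{theorem}

\section{Converting JDP into Challenge-DP}\label{sec:conversion}

In this section we prove Part~1 of Theorem~\ref{thm:main}. Fix $\MMM$ and set
\[
\lambda=\eps_0+\frac\eps2,\qquad
\gamma=\frac1{6TN},\qquad
\theta=\frac{\delta}{12T},\qquad
\Delta=\ln\frac{12TN}{\delta},\qquad
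w=\frac{16\Delta}{\eps}\ln\frac1\theta .
\]
Increasing $\delta_0$ only weakens the hypothesis, so we may assume that \eqref{eq:condition} holds with equality. In particular, $\delta_0>0$.

\paragraph{Exposure and risk.}
For $\tau\in\Sigma^t$, $i\leq t$, and $a\in X$, define
\[
m_{i,a}(\tau)=\sum_{\sigma\in\Sigma_a}m(\tau[i\leftarrow\sigma]).
\]
This depends only on $\tau_{-i}$. By \eqref{eq:factor}, it is the probability of $\tau_{-i}$ when user $i$ has type $a$ and the other types agree with $\tau_{-i}$.

\begin{definition}
A history $\tau\in\Sigma^t$ is \emph{exposed} if $m_{i,a}(\tau)>e^\lambda m_{i,a'}(\tau)$ for some $i\leq t$ and $a,a'\in X$. For $t<T$, the \emph{risk} of $\tau$ is
\[
\rho(\tau)=\sum_{a\in X}\sum_{\sigma\in\Sigma_a}\frac{m(\tau\sigma)}{m(\tau)}\cdot\mathbf 1\{\tau\sigma\text{ is exposed}\},
\]
with $\rho(\tau)=0$ if $m(\tau)=0$.
\end{definition}

Thus $0\leq\rho\leq N$. Whatever the type of the next user, $\rho(\tau)$ bounds the conditional probability that the history is exposed after the next round.

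\paragraph{The potential.}
For a bounded function $f$ on $\Sigma^t$, for $i\leq t$, and for $a\in X$, define
\[
(R_{i,a}f)(\tau)=\sum_{\sigma\in\Sigma_a}\frac{m(\tau[i\leftarrow\sigma])}{m_{i,a}(\tau)}\cdot f(\tau[i\leftarrow\sigma]),
\]
with value $0$ if $m_{i,a}(\tau)=0$. This depends only on $\tau_{-i}$. By \eqref{eq:factor}, it is the conditional expectation of $f$ given $\tau_{-i}$, whenever user $i$ has type $a$ and the later types are selected without looking at $\tau_i$. On $\Sigma^t$, for $t<T$, let
\[
R=\sum_{i\leq t}\sum_{a\in X}R_{i,a},\qquad
\Phi=\sum_{k\geq0}\gamma^kR^k\rho,\qquad
\Psi_i=\sum_{a\in X}R_{i,a}\Phi .
\]
The series converges uniformly, since $0\leq R^k\rho\leq(TN)^kN$. We have $\Phi=\rho+\gamma\sum_{i\leq t}\Psi_i$, and hence
\begin{equation}\label{eq:lower}
\Phi\geq\rho\qquad\text{and}\qquad\Phi\geq\gamma\Psi_i\quad\text{for every }i\leq t.
\end{equation}
Note that $\Psi_i(\tau)$ depends only on $\tau_{-i}$.

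\subsection{Algorithm \texttt{Guard}}

The algorithm reads only the transcripts. It does not need to know the types of the users.

\begin{algorithm}[H]
\caption{\texttt{Guard}}
\textbf{Setting:} $\MMM$ is an interactive algorithm, and $\Phi$ is its potential.
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item Instantiate $\MMM$. Let $H=\ln\theta-2w$. Sample $\nu_0\sim\Lap(8\Delta/\eps)$ and $\nu_1,\dots,\nu_T\sim\Lap(16\Delta/\eps)$.
\item For $t=1,\dots,T$:
\begin{enumerate}[topsep=0pt,itemsep=0pt]
\item Let $g_t=\ln\bigl(\Phi(\tau_{<t})+\delta_0\bigr)$.
\item If $g_t+\nu_t\geq H+\nu_0$ then halt, that is, give a fixed default reply to all remaining users.
\item Otherwise let $\MMM$ converse with user $t$, and record the transcript $\tau_t$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

We say that \emph{the noise is small} if $|\nu_s|\leq w$ for all $0\leq s\leq T$. This fails with probability at most $(T+1)\theta\leq2T\theta$. We begin with privacy, which needs no assumption on $\MMM$.

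\begin{theorem}\label{thm:privacy}
For every algorithm $\MMM$, algorithm \texttt{Guard} is $(\eps_0+\eps,\delta)$-challenge-DP.
\end{theorem}

\begin{proof}
By averaging over its coins, we may assume that $\BBB$ is deterministic. We write $i$ for its challenge round and $a_0,a_1$ for the two types it names. All three are determined by $\tau_{<i}$.

We tell $\BBB$ the round $t$ in which \texttt{Guard} halts, with $t=T+1$ if it never does. Since $\BBB$ can simulate the default replies, its view may be taken to be $t$ together with $\tau_{<t}$, where entry $i$ is erased if $i<t$. Let $V_b$ be the distribution of this view on input bit $b$. We can sample from $V_b$ by first playing the \emph{free game}, in which $\BBB$ interacts with $\MMM$ for all $T$ rounds, and then drawing the noise and truncating at the halting round.

\medskip\noindent\emph{Step 1: The adversary can approximate the scores.}
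In the free game, define for $s\in[T]$
\[
h_s=\begin{cases}\ln\bigl(\Psi_i(\tau_{<s})+\delta_0\bigr)&\text{if the challenge was posed in a round }i<s,\\ g_s&\text{otherwise.}\end{cases}
\]
Then $h_s$ is a function of what $\BBB$ saw before round $s$, and it is the same function for both values of $b$.

Condition on what $\BBB$ saw before round $s$, and suppose that $i<s$. The types in rounds $i+1,\dots,s-1$ were selected without looking at $\tau_i$. Hence the conditional expectation of $\Phi(\tau_{<s})$ is $(R_{i,a_b}\Phi)(\tau_{<s})$, which is at most $\Psi_i(\tau_{<s})$. By Markov's inequality and \eqref{eq:lower}, with probability at least $1-\theta$,
\[
\gamma\cdot\Psi_i(\tau_{<s})\leq\Phi(\tau_{<s})\leq\Psi_i(\tau_{<s})/\theta .
\]
As $\Delta\geq\max\{\ln\frac1\gamma,\ln\frac1\theta\}$, this implies $|g_s-h_s|\leq\Delta$.

Let $\bar g_s$ be the point of $[h_s-\Delta,h_s+\Delta]$ nearest to $g_s$, and let $\bar V_b$ be the distribution of the view when the halting rule uses $\bar g$ in place of $g$. By a union bound over $s$, the statistical distance between $V_b$ and $\bar V_b$ is at most $T\theta$.

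\medskip\noindent\emph{Step 2: Comparing the two bits.}
Consider a view $v$ that agrees with the strategy of $\BBB$ and has halting round $t$. If no challenge was posed before round $t$, then $\bar V_0(v)=\bar V_1(v)$. Otherwise $v$ specifies all entries of $\tau\in\Sigma^{t-1}$ except for the $i$th, and
\[
\bar V_b(v)=\sum_{\sigma\in\Sigma_{a_b}}m(\tau[i\leftarrow\sigma])\cdot A_t(\bar g^\sigma),
\]
where $\bar g^\sigma$ denotes the modified scores along $\tau[i\leftarrow\sigma]$. Up to index $t$, these scores are within $\Delta$ of $h$, which is determined by $v$. So Theorem~\ref{thm:AT}, with $\eta=\eps/4$, gives
\[
e^{-\eps/4}\,m_{i,a_b}(\tau)\,A_t(h)\;\leq\;\bar V_b(v)\;\leq\;e^{\eps/4}\,m_{i,a_b}(\tau)\,A_t(h).
\]
Let $B$ be the set of views with $i<t$ and $m_{i,a_0}(\tau)>e^\lambda m_{i,a_1}(\tau)$. For every $v\notin B$ we conclude that
\begin{equation}\label{eq:pointwise}
\bar V_0(v)\leq e^{\lambda+\eps/2}\,\bar V_1(v)=e^{\eps_0+\eps}\,\bar V_1(v).
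\end{equation}

\medskip\noindent\emph{Step 3: \texttt{Guard} halts in time.}
If the view is in $B$, then \texttt{Guard} ran some round $s$ after which the history was exposed. If the noise is small, then running round $s$ means that $g_s<H+2w=\ln\theta$, so $\rho(\tau_{<s})\leq\Phi(\tau_{<s})<\theta$. In the free game, for each $s$, the probability that $\rho(\tau_{<s})<\theta$ and $\tau_{\leq s}$ is exposed is at most $\theta$. Therefore $V_0(B)\leq2T\theta+T\theta=3T\theta$.

\medskip
Combining the three steps, for every set $F$ of views,
\begin{align*}
V_0(F)&\leq V_0(F\setminus B)+3T\theta\\
&\leq\bar V_0(F\setminus B)+4T\theta\\
&\leq e^{\eps_0+\eps}\,\bar V_1(F)+4T\theta\\
&\leq e^{\eps_0+\eps}\,V_1(F)+(e^2+4)T\theta\;\leq\;e^{\eps_0+\eps}\,V_1(F)+\delta .
\end{align*}
The same argument applies with the two bits exchanged.
\end{proof}

We turn to utility. This is where JDP is used.

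\begin{lemma}\label{lem:small}
If $\MMM$ is $(\eps_0,\delta_0)$-JDP, then $\E_x[\Phi]\leq22\,TN^3\delta_0/\eps$ for every $t<T$ and $x\in X^t$.
\end{lemma}

\begin{proof}
By post-processing, the JDP guarantee also holds for histories of length less than $T$. We first bound the probability of exposure. Fix $s\leq T$, $z\in X^s$, $i\leq s$, and $a,a'\in X$. Let $G$ be the event that $m_{i,a}(\tau)>e^\lambda m_{i,a'}(\tau)$, which depends only on $\tau_{-i}$. By JDP and the definition of $G$,
\[
P_{z[i\leftarrow a]}(G)\leq e^{\eps_0}P_{z[i\leftarrow a']}(G)+\delta_0\leq e^{-\eps/2}P_{z[i\leftarrow a]}(G)+\delta_0 .
\]
Since $1-e^{-\eps/2}\geq\eps/3$, we get $P_{z[i\leftarrow a]}(G)\leq3\delta_0/\eps$. Using JDP again, $P_z(G)\leq3e\delta_0/\eps+\delta_0\leq10\delta_0/\eps$. A union bound over $i,a,a'$ shows that $P_z(\text{exposed})\leq10TN^2\delta_0/\eps$. Summing over the $N$ extensions $z$ of $x$ by one type,
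\[
\E_x[\rho]\leq10\,TN^3\delta_0/\eps .
\]

Next we follow the random walk. For $f:\Sigma^t\to[0,N]$ let $\mu(f)=\max_{x\in X^t}\E_x[f]+N\delta_0$. The function $R_{i,a}f$ takes values in $[0,N]$ and depends only on $\tau_{-i}$. So JDP gives
\[
\E_x[R_{i,a}f]\leq e^{\eps_0}\,\E_{x[i\leftarrow a]}[R_{i,a}f]+N\delta_0=e^{\eps_0}\,\E_{x[i\leftarrow a]}[f]+N\delta_0,
\]
where the equality holds because $R_{i,a}f$ is a conditional expectation of $f$ under $P_{x[i\leftarrow a]}$. It follows that $\mu(R_{i,a}f)\leq e\cdot\mu(f)$.

Finally, $R^k\rho$ is a sum of at most $(TN)^k$ terms, each obtained from $\rho$ by applying $k$ operators $R_{i,a}$. Hence
\[
\E_x[\Phi]\leq\sum_{k\geq0}(e\gamma TN)^k\,\mu(\rho)\leq2\mu(\rho)\leq22\,TN^3\delta_0/\eps .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:utility}
If $\MMM$ is $(\eps_0,\delta_0)$-JDP and \eqref{eq:condition} holds, then \texttt{Guard} is $\delta$-close to $\MMM$.
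\end{theorem}

\begin{proof}
Fix the types. Algorithm \texttt{Guard} agrees with $\MMM$ unless it halts. If the noise is small, halting in round $t$ requires $g_t\geq H-2w$, that is, $\Phi(\tau_{<t})+\delta_0\geq\theta e^{-4w}$. By Lemma~\ref{lem:small} and Markov's inequality, this has probability at most
\[
\frac{23\,TN^3\delta_0\,e^{4w}}{\eps\theta}.
\]
Let $\Lambda=\frac\Delta\eps\ln\frac1\theta$. Then $4w=64\Lambda$, and
\[
\ln\frac{23\,TN^3}{\eps\theta^2}\leq3\Delta+\frac1\eps+2\ln\frac1\theta\leq6\Lambda .
\]
Condition~\eqref{eq:condition} says that $\delta_0\leq e^{-70\Lambda}$, so the probability above is at most $\theta$. In total, \texttt{Guard} halts with probability at most $2T\theta+T\theta\leq\delta$.
\end{proof}

Theorems~\ref{thm:privacy} and~\ref{thm:utility} together prove Part~1 of Theorem~\ref{thm:main}.

\section{Separating JDP from Challenge-DP}\label{sec:separation}

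In this section every user sends one input and gets one answer, so the algorithm sees each type in full.

\subsection{A Tight Separation}

Let $k\geq2$ be even, let $p\geq k$ be a prime, and let $q\geq p^8$ be a power of two. Set $n=kp$. We first fix three ingredients.

\paragraph{Groups.}
Identify $[n]$ with $[k]\times\F_p$. For each polynomial $f$ over $\F_p$ of degree at most $k/2$, form the \emph{group} $S=[n]\setminus\{(j,f(j)):j\in[k]\}$. Distinct such polynomials agree on at most $k/2$ points. So we obtain a family $\SSS$ of $L=p^{k/2+1}$ groups, each of size $n-k$, with
\begin{equation}\label{eq:union}
|S\cup S'|\geq n-k/2\qquad\text{for all distinct }S,S'\in\SSS .
\end{equation}
Note that $L^2\leq p^{2k}\leq q^{k/4}$.

\paragraph{Colors.}
Fix distinct points $\alpha_1,\dots,\alpha_n\in\F_q$. A \emph{color} is a polynomial over $\F_q$ of degree less than $n-k$. We identify the set of colors with a field $\K$ of size $q^{n-k}$. For $z\in\F_q^n$ and $S\in\SSS$, let $c_S(z)$ be the unique color $c$ with $c(\alpha_i)=z_i$ for all $i\in S$.

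\paragraph{Targets.}
Fix elements $d_S\in\K$, for $S\in\SSS$, such that
\begin{equation}\label{eq:targets}
\text{every $u\in\K^n$ satisfies at most $2n$ of the equations }\sum_{i\in S}u_i=d_S .
\end{equation}
Such elements exist. Indeed, $L^2\leq|\K|$, so uniformly random ones violate \eqref{eq:targets} with probability at most $|\K|^n(L/|\K|)^{2n+1}\leq|\K|^{-1/2}<1$.

\begin{definition}
In the task \texttt{GroupSums} there are users $0,1,\dots,n$, with inputs in $\F_q$. User $0$, whose input plays no role, receives a vector $r\in\F_q^n$. Then each user $i\in[n]$ sends $x_i$ and receives a polynomial $y_i$ over $\K$ of degree less than $L$. The algorithm \emph{succeeds} if
\begin{equation}\label{eq:task}
\sum_{i\in S}y_i\bigl(c_S(x+r)\bigr)=d_S\qquad\text{for every }S\in\SSS .
\end{equation}
\end{definition}

The algorithm may choose $r$ as it likes, and malformed answers are read as zero.

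\begin{algorithm}[H]
\caption{\texttt{Solve}}
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item Give user $0$ a uniformly random $r\in\F_q^n$.
\item For $i=1,\dots,n$:
\begin{enumerate}[topsep=0pt,itemsep=0pt]
\item Obtain $x_i$, and compute $c_S(x+r)$ for the groups $S$ whose last member is $i$.
\item If these colors are distinct, answer with a uniformly random $y_i$ subject to the equations \eqref{eq:task} of these groups. Otherwise answer $y_i=0$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:solve}
Algorithm \texttt{Solve} is $(0,q^{-k/4})$-JDP. On every fixed input it succeeds with probability at least $1-q^{-k/4}$.
\end{theorem}

\begin{proof}
Say that $r$ is \emph{good} for $x$ if the $L$ colors $c_S(x+r)$ are distinct. For fixed $x$, the vector $x+r$ is uniform. Two groups $S\neq S'$ get the same color only if its entries in $S\cup S'$ lie on one polynomial of degree less than $n-k$. By \eqref{eq:union}, this has probability at most $q^{-k/2}$. So $r$ fails to be good with probability at most $\frac12L^2q^{-k/2}\leq\frac12q^{-k/4}$.

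Fix a good $r$. Prescribing the values of $y_i$ at $j\leq L$ distinct points leaves exactly $|\K|^{L-j}$ choices, whatever the values are. Hence the number of choices in each round does not depend on the earlier answers. So \texttt{Solve} succeeds, and $(y_1,\dots,y_n)$ is uniform over the solutions of \eqref{eq:task}.

Now fix $i\in[n]$. By the same count, every $y_{-i}$ that satisfies the equations of the groups $S\not\ni i$ has the same positive number of completions to a solution. So $y_{-i}$ is uniform over the solutions of these equations, and they do not involve $x_i$. If $x$ and $x'$ differ only in entry $i$, and $r$ is good for both, then $y_{-i}$ has the same distribution under both. The remaining values of $r$ have probability at most $q^{-k/4}$. Finally, the input of user $0$ is ignored.
\end{proof}

\begin{theorem}\label{thm:impossible}
Let $\eps,\delta\geq0$, and let $\MMM'$ be $(\eps,\delta)$-challenge-DP. Suppose that user $0$ has input $0$, and that $x\in\F_q^n$ is drawn uniformly before the execution. Then $\MMM'$ succeeds in \texttt{GroupSums} with probability at most $e^{k\eps}\bigl(2kp^{-k/2}+k\delta\bigr)$.
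\end{theorem}

\begin{proof}
Let $s$ be the success probability. For $S\in\SSS$ consider the following adversary, which poses $k$ challenges.

\begin{algorithm}[H]
\caption{$\BBB_S$}
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item Play the input $0$ for user $0$, and obtain $r$.
\item Sample a uniformly random color $c$, and let $z_i=c(\alpha_i)-r_i$ for $i\in[n]$.
\item For $i=1,\dots,n$: if $i\in S$ then play $z_i$ and obtain $y_i$. Otherwise pose a challenge in which $a_0=z_i$ and $a_1$ is a fresh uniform element of $\F_q$.
\end{enumerate}
\end{algorithm}

Let $G_S$ be the event that $\sum_{i\in S}y_i(c)=d_S$. It is determined by the view of $\BBB_S$.

Suppose that $b=1$, and let $x$ be the inputs that $\MMM'$ receives. Fix the coins of $\MMM'$, and hence $r$. Any $n-k$ values of a random color are uniform and independent, so $x$ is uniform. Thus $x$ is independent of the coins, and the execution is distributed as if $x$ had been drawn in advance. Moreover $c_S(x+r)=c$, so success implies $G_S$. Therefore $\Pr_{b=1}[G_S]\geq s$.

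Suppose that $b=0$. Now $\MMM'$ receives $z$, and the execution is the same for every $S$. By \eqref{eq:targets} with $u_i=y_i(c)$, at most $2n$ of the events $G_S$ hold in it. So for some $S$ we have $\Pr_{b=0}[G_S]\leq2n/L=2kp^{-k/2}$. Applying Theorem~\ref{thm:group} to this $\BBB_S$ gives the bound.
\end{proof}

\begin{remark}
Take $k=2$ and any fixed $\eps$. For a large enough constant $p$ and a small enough constant $\delta$, no $(\eps,\delta)$-challenge-DP algorithm succeeds with probability $0.01$. Yet \texttt{Solve} has a constant number of users, runs in time polynomial in the input length $\ell=\log_2q$, and is $(0,2^{-\ell/2})$-JDP.
\end{remark}

\begin{proof}[Proof of Part~2 of Theorem~\ref{thm:main}]
Let $C$ be large. Then $T$ is large and $\delta\leq1/T$ is small. Let $k$ be the largest even integer with $k\leq\frac1{2\eps}\ln\frac1\delta$. Then $k\geq2$, $k\geq\frac1{4\eps}\ln\frac1\delta$, and $T\geq4Ck^2$. Choose a prime $p$ between $k+1000$ and $2(k+1000)$, so that $T\geq2p^2\geq kp+1$. Let $q$ be the largest power of two that is at most $N$. Since $N\geq T^4$, we have $q\geq p^8$.

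Run \texttt{Solve}, treating any additional type as the input $0$ and giving a fixed answer to any additional user. By Theorem~\ref{thm:solve}, this is $(0,\delta_0)$-JDP with
\[
\ln\frac1{\delta_0}=\frac k4\ln q=\Omega\left(\frac1\eps\ln\frac1\delta\ln N\right),
\]
and it succeeds with probability at least $0.99$ on every fixed input. An algorithm that is $0.9$-close to it therefore succeeds with probability at least $0.09$. But by Theorem~\ref{thm:impossible}, on a random input an $(\eps,\delta)$-challenge-DP algorithm succeeds with probability at most
\[
2k\left(\frac{e^2}{p}\right)^{k/2}+k\sqrt\delta\;\leq\;0.03+\frac{k}{\sqrt T}\;\leq\;0.03+\frac1{2\sqrt C}\;<\;0.09 .\qedhere
\]
\end{proof}

\subsection{Binary Predictions}

In \texttt{GroupSums}, long answers give different groups separate room for their equations. We now show that the definitions differ even when every answer is a single prediction in $\{\pm1\}$. The true labels play no role, so we omit them.

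\begin{theorem}\label{thm:binary}
Let $n$ be a positive multiple of $12$ and let $T=n+3$. There is a polynomial time $(0,4e^{-n/8})$-JDP binary predictor, for inputs of length $O(n\log n)$, that is not $10^{-4}$-close to any $(0.1,10^{-4})$-challenge-DP binary predictor.
\end{theorem}

The predictor announces a random graph and then tends to give adjacent users opposite predictions. A fixed triple of inputs is almost never a triangle. However, an attacker who knows the graph can find a triangle each of whose sides looks innocent.

\paragraph{The graph.}
An input is a tuple $u=(u_0,u_1,\dots,u_n)$ with $u_0\in\Z_{2n}$ and $u_1,\dots,u_n\in\Z_{2n}^2$. Let
\[
D=\{(1,0),\ (0,1),\ (-1,-1)\},
\]
and write $u\to v$ if $v_j-u_j\in D$ for all $j\in[n]$. For $r\in\{\pm1\}^n$ let
\[
\phi_r(u,v)=v_0-u_0+\sum_{j=1}^nr_j\det(u_j,v_j)\;\in\Z_{2n}.
\]
The pair $(u,v)$ is an \emph{$r$-edge} if $u\to v$ and $\phi_r(u,v)\in\{n/6,\dots,n/2\}$. A triple $(x^1,x^2,x^3)$ is an \emph{$r$-triangle} if $(x^a,x^{a+1})$ is an $r$-edge for $a=1,2,3$. Here and below, the index $a$ is taken modulo 3. Since the determinant is bilinear and alternating,
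\begin{equation}\label{eq:area}
\sum_{a=1}^3\phi_r(x^a,x^{a+1})=\sum_{j=1}^nr_j\det\bigl(x^2_j-x^1_j,\;x^3_j-x^2_j\bigr)\pmod{2n}.
\end{equation}

\paragraph{The predictor $\MMM$.}
In the first $n$ rounds it ignores its inputs and predicts uniformly random signs $r_1,\dots,r_n$. Let $x^1,x^2,x^3$ be the last three inputs, and let $e_a\in\{0,1\}$ indicate whether $(x^a,x^{a+1})$ is an $r$-edge. Unless $e_1=e_2=e_3=1$, the formula
\begin{equation}\label{eq:law}
\Pr[y_1,y_2,y_3]=\frac18\Bigl(1-\frac12\sum_{a=1}^3e_a\,y_ay_{a+1}\Bigr)
\end{equation}
defines a distribution on $\{\pm1\}^3$. Its marginal on $(y_a,y_{a+1})$ is $\frac14(1-\frac12e_ay_ay_{a+1})$, so the ends of an edge agree with probability $1/4$. The predictor samples $y_1$ uniformly, and then $y_2$ according to this marginal, which does not involve $x^3$. It samples $y_3$ according to \eqref{eq:law} given $y_1,y_2$, or uniformly if the triple is an $r$-triangle.

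\begin{proof}[Proof of Theorem~\ref{thm:binary}]
We first verify JDP. Fix a triple. It can be an $r$-triangle only if $x^1\to x^2\to x^3$, and then every determinant on the right side of \eqref{eq:area} is in $\{0,\pm1\}$. For an $r$-triangle, the left side is in $\{n/2,\dots,3n/2\}$. So the right side, viewed as an integer in $[-n,n]$, has absolute value at least $n/2$. By Hoeffding's inequality this has probability at most $2e^{-n/8}$.

Now change one of the last three inputs. Unless one of the two triples is an $r$-triangle, the other two predictions have the same distribution given $r$. The first $n$ inputs are ignored, so $\MMM$ is $(0,4e^{-n/8})$-JDP.

Next, suppose that $\MMM'$ is $\beta$-close to $\MMM$ and $(0.1,\delta)$-challenge-DP, where $\beta=\delta=10^{-4}$. Our adversaries play the all-zero input for $n$ rounds and obtain $r$. They then sample a triple as follows. The input $x^1$ and the entries $x^2_0,x^3_0$ are uniform and independent. For each $j\in[n]$, they pick a uniformly random ordering $(d,d',d'')$ of $D$ with $\det(d,d')=r_j$, and set $x^2_j=x^1_j+d$ and $x^3_j=x^2_j+d'$. The elements of $D$ sum to zero, so $x^1_j=x^3_j+d''$. This triple has two properties.
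\begin{enumerate}
\item For either sign $r_j$, the allowed orderings are the three cyclic shifts of one ordering. So for every $r$ and $a$, the pair $(x^a,x^{a+1})$ is uniform over all pairs $(u,v)$ with $u\to v$.
\item By \eqref{eq:area}, the three values $\phi_r(x^a,x^{a+1})$ sum to $n$, and the first two are uniform and independent. So the probability $\pi$ of an $r$-triangle does not depend on $r$. If the first two values are in $\{n/4,\dots,5n/12\}$ then the third is in $\{n/6,\dots,n/2\}$. Hence $\pi\geq1/144$.
\end{enumerate}

The adversary $\BBB_a$ plays $x^a$ and $x^{a+1}$ in their rounds. In the remaining round it poses a challenge, with input $x^{a+2}$ for $b=0$ and a copy of $x^a$ for $b=1$. Let $F_a$ be the event that the sampled triple is an $r$-triangle and $y_a=y_{a+1}$. It is determined by the view of $\BBB_a$.

For $b=0$ the execution is the same for all $a$. Two of any three signs are equal, so $\sum_a\Pr_{b=0}[F_a]\geq\pi$.

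For $b=1$, Property~1 shows that the inputs of $\MMM'$ are independent of its coins. Let $\psi(r,u,v)$ be the probability that the sampled triple is an $r$-triangle, given $r$ and $(x^a,x^{a+1})=(u,v)$. Then
\[
\Pr_{b=1}[F_a]=\E\bigl[\psi(r,x^a,x^{a+1})\cdot\mathbf 1\{y_a=y_{a+1}\}\bigr],
\]
where the expectation is over an execution of $\MMM'$ on inputs drawn in advance. For $\MMM$, the same expectation is $\pi/4$. This is because $\psi$ vanishes unless $(u,v)$ is an $r$-edge, and a triple with a repeated input is never an $r$-triangle. By closeness, $\Pr_{b=1}[F_a]\leq\pi/4+\beta$.

Challenge-DP now gives
\[
\pi\leq3\bigl(e^{0.1}(\pi/4+\beta)+\delta\bigr)\leq0.83\,\pi+6.4\cdot10^{-4}.
\]
Thus $\pi<0.004$, contradicting $\pi\geq1/144$.
\end{proof}

\appendix

\section{Short Conversations}

In a conversation, $\log N$ can be exponential in the number of bits exchanged. The following example shows that the length of a conversation cannot replace $\log N$ in \eqref{eq:condition}.

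Let $\MMM$ give uniformly random bits $r_1,\dots,r_n$ to the first $n$ users. It sends the next user a uniformly random index $j\in[n]$. This user has a type $a\in\{0,1\}^n$ and replies $a_j$. The last user receives $a_j\oplus r_j$. Every conversation has $O(\log n)$ bits.

\begin{proposition}
For every $\eps_0\in(0,1]$, algorithm $\MMM$ is $(\eps_0,4e^{-\eps_0^2n/32})$-JDP. If $\MMM'$ is $\beta$-close to $\MMM$, then an adversary with one challenge guesses a uniformly random bit $b$ with probability at least $1-\beta$.
\end{proposition}

\begin{proof}
Only the type of user $n+1$ matters. Fix two types for her. By Hoeffding's inequality, except with probability $4e^{-\eps_0^2n/32}$ over $r$, the last answer is $1$ with probability $\frac12\pm\frac{\eps_0}8$ under both. Since $\frac{1+\eps_0/4}{1-\eps_0/4}\leq e^{\eps_0}$, JDP follows.

The adversary reads $r$ and poses a challenge in which $a_0$ is the type $r$ and $a_1$ is its bitwise complement. Its guess is the last answer. For a uniform $b$, the reply to a single question $j$ is $r_j\oplus b$. This is a uniform bit independent of the coins of $\MMM'$, exactly like the reply of a uniformly random type drawn in advance. So with probability at least $1-\beta$, algorithm $\MMM'$ asks a single question $j$, and its last answer is $(r_j\oplus b)\oplus r_j=b$.
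\end{proof}

\section{Efficient Conversion is Impossible}

Let $\kappa$ be a security parameter. We assume a polynomial time public key scheme for encrypting one bit, with keys in $\{0,1\}^n$ and coins in $\{0,1\}^\ell$, that has the following properties.
\begin{enumerate}[itemsep=-2pt]
\item With honestly generated keys, decryption is always correct.
\item An honestly generated public key is computationally indistinguishable from a uniform string.
\item For a uniform string $pk$ and either bit $b$, the pair $(pk,\Enc_{pk}(b))$ is within statistical distance $2^{-\kappa}$ of uniform.
\end{enumerate}
The scheme of \citet{Regev09}, with a power-of-two modulus and bounded noise, has these properties under the decisional learning with errors assumption. Property~3 follows from the leftover hash lemma.

\begin{theorem}\label{thm:crypto}
Under this assumption there is a polynomial time $(0,2^{1-\kappa})$-JDP algorithm $\MMM$, with one-bit inputs and $\mathrm{poly}(\kappa)$ users, such that:
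\begin{enumerate}[itemsep=-2pt]
\item For $\delta=2^{-\kappa^{1/3}}$ and all large $\kappa$, it is $\delta$-close to a $(1,\delta)$-challenge-DP algorithm.
\item No polynomial time algorithm is, for all large $\kappa$, both $0.1$-close to $\MMM$ and $(1,0.1)$-challenge-DP.
\end{enumerate}
\end{theorem}

\begin{proof}
The users are $0,1,\dots,n+2$. User $0$ receives a uniform $r\in\{0,1\}^n$. Each user $i\in[n+1]$ sends a bit $x_i$ and receives an independent uniform string $y_i\in\{0,1\}^\ell$. The last user receives
\begin{equation}\label{eq:cipher}
\Enc_{pk}(x_{n+1};\,y_1\oplus\dots\oplus y_{n+1}),\qquad\text{where }pk=r\oplus(x_1,\dots,x_n).
\end{equation}

The inputs of the first and last users are ignored. If any one $y_i$ is erased, then the encryption coins are uniform and independent of $r$ and $y_{-i}$. For fixed inputs $pk$ is uniform too, so by Property~3 the remaining answers are within distance $2^{-\kappa}$ of uniform. Hence $\MMM$ is $(0,2^{1-\kappa})$-JDP. The first claim follows from Theorem~\ref{thm:main}, because the right side of \eqref{eq:condition} is $O(\kappa^{2/3})$.

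For the second claim, let $\MMM'$ run in polynomial time and be $0.1$-close to $\MMM$. The adversary generates a key pair, reads $r$, and plays the bits of $r\oplus pk$. For user $n+1$ it poses the challenge $(a_0,a_1)=(0,1)$. It then decrypts the last answer.

Fix $b$. If $pk$ were uniform, the inputs would be independent of the coins of $\MMM'$, and so the last answer would equal \eqref{eq:cipher} with probability at least $0.9$. Given $pk$, one can run the whole game and check this event in polynomial time. By Property~2, it therefore has probability at least $0.9-o(1)$ for an honestly generated key. By Property~1, the adversary then recovers $b$. This holds for both values of $b$, so $(1,0.1)$-challenge-DP would require $0.9\leq0.1e+0.1+o(1)$, which is false.
\end{proof}

\end{document}
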